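# Sample-optimal plateau scheduling for non-convex training with model averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—Training is often steered by a plateau rule: when a validation score stops improving, the learning rate is cut or the batch size is doubled. We ask whether such a rule can match a tuned schedule.**

Two standard rules cannot. Cutting the learning rate almost surely stops short of the minimizer on convex Lipschitz problems with Gaussian noise. Doubling the batch size can take exponentially many samples in one dimension.

We repair the rule for K-step model averaging. Suppose the gradient noise has a bounded $p$-th moment, $1<p\le2$. The repaired rule reaches gradient norm $\epsilon$ with $O(\epsilon^{-(3p-2)/(p-1)})$ samples in expectation and has linear speedup. It uses no clipping and knows neither $p$, the noise level, nor $\epsilon$. The same run adapts to an unknown Łojasiewicz exponent. We prove matching lower bounds, up to a logarithm at one endpoint, that cover schedules chosen with full knowledge of the objective.

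Every predetermined schedule for stochastic gradient descent needs $\Omega(\epsilon^{-2p/(p-1)})$ samples. For $p<2$ the plateau rule is therefore polynomially faster, in the worst case, than the best such schedule.

## I. Introduction

Deep networks have long been trained by lowering the learning rate when the error levels off (e.g., see [11], [13]). Raising the batch size is often treated as an equivalent action [17]. The AAVG algorithm of Cong et al. [6] combines the second form with K-step model averaging [22]: it doubles the batch size whenever the validation score is worse than the best so far.

The analysis in [6] keeps the batch size fixed. Its authors note that the guarantees for growing batches do not extend to general non-convex objectives. They also leave open whether a long search over schedules would let plain stochastic gradient descent (SGD) catch up. We address both questions.

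Existing theory for adaptive schedules uses other signals, such as gradient variances [4], gradient norms [19], and stationarity diagnostics [16]. Stochastic line searches compare losses, but choose sample sizes from bounds on the noise [15]. Grid search removes tuning at a logarithmic cost under light-tailed noise [2]. We know of no earlier complexity bound for a plateau rule.

The benchmarks are as follows. With a bounded $p$-th noise moment, the optimal sample complexity for gradient norm $\epsilon$ is $\epsilon^{-(3p-2)/(p-1)}$ [1], [21]. Clipped and normalized methods attain it when tuned with $p$. Without that knowledge, the rate proved for normalized SGD is $\epsilon^{-2p/(p-1)}$ [12], [14]. Under a Łojasiewicz inequality with exponent $\theta$ and $p=2$, SGD tuned with $\theta$ reaches optimality gap $\epsilon$ with $O(\epsilon^{1-4\theta})$ samples [9].

Our main contribution is a single plateau rule, credit-based averaging (CAVG), that attains the optimal exponent for every $p$ and $\theta$ at once. We also prove that predetermined SGD schedules cannot do so. Unlike the methods of [9], [12], [14], a plateau rule evaluates the monitored loss, and we bound the number of these evaluations as well.

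Section II shows how the standard rules fail. Section III presents CAVG and its analysis, and Section IV proves the lower bounds. Section V shows that a simpler variant needs four noise moments. Section VI discusses speedups, and Section VII concludes.

## II. Plateau rules in current use

In one *round* of K-step averaging, $P$ learners start from a common model. Each takes $K$ SGD steps with learning rate $\gamma$ and batch size $B$, and the results are averaged. The monitored loss $F$ is evaluated after every $m$ rounds, and we call this period a *window*. Its *duration* and *size* are
$$h=\gamma Km,\qquad s=PKmB.$$
Throughout, we monitor a loss where [6] monitors accuracy.

For $\epsilon\le1/2$, let $F_\epsilon:\mathbb R\to\mathbb R$ equal $2\epsilon x$ for $x\ge-1/(4\epsilon)$. To the left of that point it has second derivative $1$ until its slope vanishes, and it is constant afterwards. This function is convex and $1$-smooth, and $F_\epsilon(0)-\inf F_\epsilon\le1$.

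**Theorem 1.** *(a) Let $F:\mathbb R^d\to\mathbb R$ be convex and differentiable, with $\|\nabla F\|\le G$ and a unique minimizer $w^*$. Run SGD with a fixed batch size and independent $N(0,\sigma^2I)$ noise, $\sigma>0$, and evaluate $F$ every $m$ steps. Multiply $\gamma$ by $\beta\in(0,1)$ each time $r$ further consecutive evaluations set no record. For all $m,r,\beta$ and every initial $\gamma$, the iterates almost surely converge to a point other than $w^*$.*

*(b) Fix $\gamma,K,m,P$ and the initial $B$. Run K-step averaging on $F_\epsilon$ from $0$ with $N(0,1)$ noise, and double $B$ whenever an evaluation is worse than the best earlier one. There is $c>0$ such that, for all small $\epsilon$, with probability at least $1/20$ more than $2^{c/\epsilon}$ samples are drawn before any iterate has $|F_\epsilon'|\le\epsilon$.*

*Proof.* (a) Let $\pi_0=\Pr(N(0,\sigma^2/B)\ge G)$. With conditional probability at least $\pi_0$, a step has nonnegative inner product with $\nabla F$. By convexity such a step does not lower $F$. After an evaluation, $rm$ such steps in a row force a cut. So from any time, the expected wait for the next cut is at most $(r+1)m\pi_0^{-rm}$ steps.

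A step has expected length at most $\gamma(G+\sigma\sqrt d)$. Summing over future cuts, the remaining path length has conditional mean at most $C_1\gamma$, where $\gamma$ is the current rate and $C_1$ is a constant. Hence the iterates converge to some $w_\infty$.

The next iterate is conditionally Gaussian with covariance $\gamma^2\sigma^2I/B$. It lies farther than $2C_1\gamma$ from $w^*$ with probability at least a constant $\pi_1>0$. Markov's inequality then gives $\Pr(w_\infty\ne w^*\mid\text{past})\ge\pi_1/2$ at all times. By Lévy's zero-one law, $w_\infty\neq w^*$ almost surely.

(b) First run the method on the linear function $2\epsilon x$. Window $n$, of size $s_n$, moves the model by $-2h\epsilon+hZ_n/\sqrt{s_n}$, with $Z_n$ independent standard normals. The first evaluation sets the record, so $s_2=s_1$.

Consider the event that $Z_2\ge1.1$ and all partial sums of $\sum_{n\ge3}2^{-(n-2)/2}Z_n$ are at least $-1$. The series has variance $1$, so by Lévy's inequality the event has probability at least $0.13\cdot0.68>0.08$. On it, induction shows that at evaluation $n\ge2$ the model lies to the right of the record by at least
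$$0.1h/\sqrt{s_1}-2h\epsilon(n-1),$$
as long as this is positive. So $B$ doubles $\Omega(1/\epsilon)$ times in a row.

During $O(1/\epsilon)$ windows, the averaged model moves $O(\epsilon^{-1/2})$ in probability, and the local models stay within $O(\sqrt{\log(1/\epsilon)})$ of it. With probability $1-o(1)$ all iterates therefore remain where $F_\epsilon$ is linear. □

Each part suggests a repair. In (a) the duration of a window shrinks to zero, so we keep it fixed. In (b) one bad window is blamed on many later ones, so we undo bad windows.

A margin is also needed. Take $F=\|w\|^2/2$ in the plane, $P=B=1$, $\gamma<1$, and noise $\pm\sigma$ orthogonal to $w$. One step maps $\|w\|^2$ to $(1-\gamma)^2\|w\|^2+\gamma^2\sigma^2$. From a distant start every evaluation sets a record, yet the loss has a positive limit.

## III. Model averaging with rollback and credit

### A. The CAVG algorithm

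Alg. 1 describes CAVG. A window starts at a checkpoint $w$ and ends at an averaged model $w^+$. Let $H=Km$, and let $w_t^j$, $0\le t<H$, be the points at which learner $j$ computes gradients. The *distance* of the window is
$$R=\|w^+-w\|+\frac1{PH}\sum_{j,t}\|w_t^j-w\|.$$
Computing it takes one extra scalar from each learner.

**Algorithm 1** CAVG $(w_1,\gamma,B,K,m,P)$

```
1:  w ← w_1, credit ← 0, h ← γKm
2:  loop
3:      run m rounds of K-step averaging from w; obtain w⁺ and R
4:      if F(w⁺) ≤ F(w) − R²/(64h) then
5:          w ← w⁺, credit ← credit + R          (accept)
6:      else
7:          credit ← credit − R                  (reject; keep w)
8:      end if
9:      if credit < 0 then
10:         credit ← 0
11:         either B ← 2B, or (γ ← γ/2 and m ← 2m)
12:     end if
13: end loop
```

A *stage* is the period between two executions of line 11. It ends when more than half of the distance travelled in it has been undone. The choices in line 11 may follow any sequence fixed in advance, and always doubling $B$ corresponds to AAVG. Both choices preserve $h$ and double $s$, so stage $k$ has size $s_k=2^{k-1}s_1$.

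**Assumption 1.** The gradient of $F:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz.

**Assumption 2.** $F(w_1)-F^*\le\Delta$, where $F^*=\inf F$.

**Assumption 3.** A sample drawn at $w$ returns $\nabla F(w)+b+\xi$. Here $\|b\|\le\eta$ and, conditionally on all earlier samples, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^p\le\sigma^p$.

Samples are ordered by step, and in any fixed way within a step. If $F$ is the training objective, then $\eta=0$. If $F$ is a validation loss, then $\eta$ bounds the discrepancy between training and validation gradients.

Until Section V we take $1<p\le2$. We write
$$q=\frac p{p-1},\qquad \Lambda=\max\{1,Lh\},$$
and $C,c$ denote positive constants that depend only on $p$.

Fix any stage in which $L\gamma K\le1/2$. Let $s_0$ be its size, and let $\kappa=1+\sqrt{P/m}$ with the $m$ of that stage. If $K=1$, take $\kappa=1$. If line 11 makes its second choice infinitely often, there is such a stage with $\kappa\le2$, whatever the initial parameters. Define
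$$s_*(g)=s_0+(\Lambda^2\kappa\sigma/g)^q.$$

**Theorem 2.** *Let $\mathcal U\subset\mathbb R^d$ be a closed target set. Let $g:[0,\Delta]\to(0,\infty)$ be nondecreasing, with*
$$\|\nabla F(w)\|\ge g(F(w)-F^*)\quad\text{whenever } w\notin\mathcal U,\ F(w)\le F(w_1).$$
*Put $g_0=g(0)$ and suppose $\eta\le cg_0/\Lambda^2$. Let $N$ and $W$ be the numbers of samples and windows that CAVG uses until its checkpoint enters $\mathcal U$. Then*
$$\mathbb EN\le C\Big[\frac{\Lambda^2}{hg_0}\int_0^\Delta\frac{s_*(g(v))}{g(v)}\,dv+s_*(g_0)\log(2s_*(g_0))\Big],$$
$$\mathbb EW\le C\Big[\frac{\Lambda^2}{hg_0}\int_0^\Delta\frac{dv}{g(v)}+\frac{(\sigma/g_0)^q}{s_1}+\log(2s_*(g_0))\Big].$$

The algorithm uses neither $\mathcal U$ nor $g$, so one run obeys these bounds for all targets.

**Corollary 1.** *Let $h=1/L$.*

*(a) If $\eta\le c\epsilon$, CAVG reaches $\|\nabla F\|\le\epsilon$ with*
$$\mathbb EN\le C\Big(\frac{L\Delta}{\epsilon^2}+\log(2s_*(\epsilon))\Big)\Big(s_0+\Big(\frac{\kappa\sigma}\epsilon\Big)^q\Big).$$

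*(b) Suppose $\eta=0$ and $\|\nabla F\|\ge\mu(F-F^*)^\theta$ on $\{F\le F(w_1)\}$, where $1/2\le\theta\le1$. As $\epsilon\to0$, CAVG reaches $F-F^*\le\epsilon$ with*
$$\mathbb EN\le C\,\frac{L(\kappa\sigma)^q}{\mu^{2+q}}\,\epsilon^{1-\theta(2+q)}+O\big(\epsilon^{-\theta q}\log(1/\epsilon)\big),$$
*and all later checkpoints keep this accuracy.*

*For any other $h>0$, the bounds hold after multiplication by a function of $Lh$ and $p$.*

*Proof.* For (a) take $g\equiv\epsilon$. For (b) take $g(v)=\mu\max\{v,\epsilon\}^\theta$. Since $\theta(1+q)\ge3/2$, we have $\int_0^\Delta g^{-1-q}\le3\epsilon g_0^{-1-q}$. Also $\int_0^\Delta g^{-1}=O(\log(1/\epsilon))$. □

In (a), the first factor is essentially the iteration count of exact gradient descent. The second is the number of samples needed to resolve a gradient of norm $\epsilon$. In (b), the second term is of lower order unless $\theta=1/2$, where it costs a logarithm.

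### B. Analysis of one window

Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We use Doob's inequalities and the von Bahr–Esseen inequality
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^p\le2\sum_i\mathbb E\|\xi_i\|^p,$$
which holds for martingale differences in $\mathbb R^d$ ([3]; see [12] for vectors). For a sum $S_n$ of $n$ noise terms they give
$$\|S_n\|_p\le2\sigma n^{1/p},\qquad\Big\|\max_{i\le n}\|S_i\|\Big\|_p\le2q\sigma n^{1/p}.\tag{1}$$

In this subsection we condition on the start of a window. Let $G=\|\nabla F(w)\|$, and let $\bar\xi$ be the mean of the window's $s$ noise terms.

**Lemma 1.** *In every window, $\Lambda R/h\ge\|\nabla F(w)+\bar\xi\|-\eta$.*

*Proof.* Averaging does not change the mean of the learners. Hence $w^+=w-h(\nabla F(w)+\bar\xi+e)$ with $\|e\|\le\eta+\frac L{PH}\sum_{j,t}\|w_t^j-w\|$. Apply the triangle inequality. □

Lemma 1 holds however small the batch and however large the learning rate. The next lemma shows that, once the learning rate is stable, a rejection implies a large gradient error. It uses a virtual sequence, as is customary for local SGD [18].

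**Lemma 2.** *If $s\ge s_0$, there is a random variable $Y\ge\eta+\|\bar\xi\|$, determined by the window, such that*
$$\|Y\|_p\le5\eta+8q\kappa\sigma s^{-1/q},$$
*and a rejected window has $R\le16\Lambda hY$.*

*Proof.* Let $\bar w_t$ be the mean of the learners after $t$ steps. Let $u_t$ be $h/s$ times the sum of all noise terms in those steps, so that $u_H=h\bar\xi$. Define
$$x_t=\bar w_t+u_t,\qquad\delta_t=\frac1P\sum_j\|w_t^j-x_t\|,$$
$$Y=\eta+\frac1h\Big[\|u_H\|+\Big(\frac1H\sum_{t<H}\delta_t^2\Big)^{1/2}\Big].$$

*Rejected windows.* We have $x_0=w$ and $x_{t+1}=x_t-\gamma v_t$, where $v_t=\nabla F(x_t)+e_t$ and $\|e_t\|\le\eta+L\delta_t$. The root mean square of the $\|e_t\|$ is thus at most $\Lambda Y$. Let $V$ be the root mean square of the $\|v_t\|$. Since $L\gamma\le1/2$,
$$F(x_{t+1})-F(x_t)\le-\gamma\langle v_t-e_t,v_t\rangle+\tfrac\gamma4\|v_t\|^2\le-\tfrac\gamma2\|v_t\|^2+\gamma\|e_t\|^2.$$
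Summing gives $F(x_H)\le F(w)-hV^2/2+h\Lambda^2Y^2$.

Any two of the $x_t$ are within $hV$ of each other. So $\|\nabla F(x_H)\|\le\|v_t\|+\|e_t\|+\Lambda V$ for each $t$, and averaging over $t$ gives $\|\nabla F(x_H)\|\le2\Lambda V+\Lambda Y$. Since $\|w^+-x_H\|\le hY$,
$$F(w^+)\le F(x_H)+2\Lambda hVY+\tfrac32\Lambda hY^2\le F(w)-\tfrac h4V^2+7h\Lambda^2Y^2.$$

Also $R\le2hV+hY$, so $R^2/(64h)\le hV^2/8+hY^2/32$. A rejection therefore implies $V^2/8<(7+\frac1{32})\Lambda^2Y^2$. This gives $V<7.5\Lambda Y$ and $R\le16\Lambda hY$.

*The moment bound.* Consider round $i$. Let $N_{ij}$ be $\gamma/B$ times the largest norm of a partial sum of learner $j$'s noise terms in that round, and let $D_i=\frac1P\sum_jN_{ij}$.

Compare learner $j$ with exact gradient descent from the start of the round. Their largest distance $\ell$ satisfies $\ell\le L\gamma K\ell+\gamma K\eta+N_{ij}$, so $\ell\le2(h\eta+N_{ij})$. The mean distance of the learners from $\bar w_t$ is at most twice their mean distance from any point. Hence $\delta_t\le\|u_t\|+4h\eta+4D_i$ during the round, and
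$$Y\le5\eta+\frac2h\max_t\|u_t\|+\frac4h\Big(\frac1m\sum_iD_i^2\Big)^{1/2}.\tag{2}$$
If $K=1$, then $w_t^j=\bar w_t$ and the last term can be dropped.

By (1), the middle term has $p$-norm at most $4q\sigma s^{-1/q}$, and $\|D_i\|_p\le2q(h/m)\sigma(KB)^{-1/q}$. Since $(\sum D_i^2)^{1/2}\le(\sum D_i^p)^{1/p}$, the last term has $p$-norm at most
$$8q\sigma m^{-1/2}(mKB)^{-1/q}\le8q\sigma s^{-1/q}\sqrt{P/m}.\qquad\square$$

For $s\ge s_0$, Lemmas 1 and 2 give $R\ge h(G-Y)/\Lambda$. They also show that the credit changes by at least $R-32\Lambda hY$. Therefore
$$\text{change in credit}\ge\frac h\Lambda(G-33\Lambda^2Y),\qquad\text{rejection}\implies G\le17\Lambda^2Y.\tag{3}$$

### C. Analysis of the stages

We show that the size does not grow far past what is needed, and that stages of insufficient size are cheap.

For $a>0$, let $E_k(a)$ be the event that stage $k$ is reached and every earlier window began at a checkpoint with gradient norm at least $a$.

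**Lemma 3.** *If $\eta\le ca/\Lambda^2$, then*
$$\sum_ks_k\Pr(E_k(a))\le Cs_*(a),\qquad\sum_k\Pr(E_k(a))\le C\log(2s_*(a)).$$

*Proof.* Put $z=a/(33\Lambda^2)$, and let $k^*$ be the first stage of size at least $C's_*(a)$, where $C'\ge1$. By Lemma 2, every window from that stage on has $\|Y\|_p\le y$ conditionally on its start. We can make $y/z$ as small as we wish by choosing $C'$ large and $c$ small. In particular, take $y\le z/2$.

Condition on the start of a stage $k\ge k^*$. Suppose it ends after $n$ windows, all begun with $G\ge a$. Then (3) gives $\sum_{i\le n}Y_i>zn$. The martingale $M_n=\sum_{i\le n}(Y_i-\mathbb E[Y_i\mid\text{past}])$, stopped when the stage ends, then exceeds $zn/2$. Splitting the values of $n$ into dyadic ranges, the probability of this is at most
$$\sum_{l\ge0}\Pr\Big(\max_{n\le2^l}M_n>\frac{z2^l}4\Big)\le\sum_{l\ge0}\frac{2\cdot2^l(2y)^p}{(z2^l/4)^p}\le\frac14$$
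when $y/z$ is small enough.

Thus $\Pr(E_{k^*+i}(a))\le4^{-i}$. The sizes double and $s_{k^*}\le2C's_*(a)$, so both claims follow. □

The bound $1/4$ does not depend on how long the stage lasts. This is what the credit achieves.

Now stop the run when the checkpoint enters $\mathcal U$. Let $\psi(u)=\int_0^udv/g(v)$, and let $\Psi_k$ be the decrease of $\psi(F(w)-F^*)$ during stage $k$.

**Lemma 4.** *Let $\eta\le g_0/4$. Conditionally on the start of any stage $k$ that is run, its number of windows $\nu$ satisfies*
$$\mathbb E\nu\le2+\frac{1024\Lambda^2}{hg_0}\mathbb E\Psi_k+\frac{(8\sigma/g_0)^q}{s_k}.$$

*Proof.* By monotone convergence we may truncate $\nu$ at a fixed integer. Let window $i$ start at $w_{(i)}$, with gradient norm $G_i\ge g_0$. Put $\zeta_i=\langle\bar\xi_i,\nabla F(w_{(i)})\rangle/G_i$. By (1), these are martingale differences with conditional $p$-norm at most $2\sigma s_k^{-1/q}$. Lemma 1 gives
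$$\Lambda R_i/h\ge\tfrac34G_i+\zeta_i.\tag{4}$$

For an accepted window, the arithmetic-geometric mean inequality and line 4 give
$$R_i\le\frac{hG_i}{8\Lambda}+\frac{2\Lambda R_i^2}{hG_i}\le\frac{hG_i}{8\Lambda}+128\Lambda\,\frac{F(w_{(i)})-F(w_{(i+1)})}{G_i}.$$
Since $g$ is nondecreasing, the last fraction is at most the decrease of $\psi$ in that window.

The credit is nonnegative after $\nu-1$ windows. So $\sum_{i<\nu}R_i$ is at most twice the corresponding sum over accepted windows. With (4), this yields
$$\frac{g_0}2(\nu-1)+\sum_{i<\nu}\zeta_i\le\frac{256\Lambda^2}h\Psi_k.$$

Optional stopping gives $\mathbb E\sum_{i\le\nu}\zeta_i=0$. The last window contributes
$$\mathbb E\zeta_\nu\le\Big(\mathbb E\sum_{i\le\nu}|\zeta_i|^p\Big)^{1/p}\le2\sigma s_k^{-1/q}(\mathbb E\nu)^{1/p}.$$
Hence
$$\mathbb E\nu\le1+\frac{512\Lambda^2}{hg_0}\mathbb E\Psi_k+\frac{4\sigma s_k^{-1/q}}{g_0}(\mathbb E\nu)^{1/p}.$$
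If the last term is at least $\mathbb E\nu/2$, then $\mathbb E\nu\le(8\sigma/g_0)^q/s_k$. Otherwise it can be absorbed on the left. □

*Proof of Theorem 2.* If stage $k$ is run, then $E_k(g_0)$ holds. Also $\sum_k\Psi_k\le\psi(\Delta)$. Summing Lemma 4 over $k$ and using Lemma 3 gives the bound on $\mathbb EW$.

Suppose stage $k$ is run and starts with optimality gap at least $v$. All earlier checkpoints then lie outside $\mathcal U$ and have gap at least $v$, so $E_k(g(v))$ holds. Setting $\Psi_k=0$ for stages that are not run, we obtain
$$\sum_ks_k\mathbb E\Psi_k\le\int_0^\Delta\sum_ks_k\Pr\big(E_k(g(v))\big)\frac{dv}{g(v)}\le C\int_0^\Delta\frac{s_*(g(v))}{g(v)}\,dv.$$
Multiply Lemma 4 by $s_k$, sum over $k$, and apply Lemma 3 to the two remaining terms. This gives the bound on $\mathbb EN$. □

## IV. Limits of tuned schedules

In this section $\eta=0$ and $w_1=0$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$.

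### A. Schedules with full knowledge

Call a method *zero-respecting* if its query points and outputs vanish in every coordinate where all earlier stochastic gradients vanished. It may otherwise use $F$ freely. The class contains CAVG. It also contains SGD, momentum, clipping, Adam and model averaging under any adaptive schedule.

Part (a) below is the bound of [1], [21], and we include it to show that it survives access to $F$. The proof applies the masking technique of [1] to a chain in the style of [5]. A related deterministic bound for $\theta=1/2$ appears in [20].

**Theorem 3.** *In each case below there is a problem satisfying Assumptions 1–3 on which every zero-respecting method, with probability at least $1/2$, needs at least the stated number of samples.*

*(a) If $\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$, reaching $\|\nabla F\|\le\epsilon$ takes $cL\Delta\sigma^q\epsilon^{-2-q}$ samples.*

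*(b) If $\epsilon\le\Delta/8$ and $\mu\epsilon^\theta\le c\min\{\sigma,\sqrt{L\epsilon}\}$, reaching $F-F^*\le\epsilon$ under the condition of Corollary 1(b) takes $cL\sigma^q\mu^{-2-q}\epsilon^{1-\theta(2+q)}$ samples.*

*Proof.* Let $\Phi(x)=\int_{-\infty}^x(1-|u|)_+\,du$ and $x_-=\max\{-x,0\}$. On $\mathbb R^T$, with $x_0=1$, define
$$f(x)=\sum_{i=1}^T\Big[1-\chi(x_{i-1})\Phi(x_i)+\tfrac12(x_i)_-^2\Big].$$
This function is $L_0$-smooth for an absolute constant $L_0$. It has $\min f=0$ and $f(0)\le T$. Moreover,
$$-\partial_if=\chi(x_{i-1})\Phi'(x_i)+\chi'(x_i)\Phi(x_{i+1})+(x_i)_-,$$
where all terms are nonnegative and the middle one is absent for $i=T$.

If every $x_i\ge1/2$, then $f=\|\nabla f\|^2/2$. Otherwise the first $i$ with $x_i<1/2$ has $|\partial_if|\ge1/2$, and $f\le T+\|\nabla f\|^2/2$. In both cases,
$$\|\nabla f\|^2\ge f/(5T).\tag{5}$$

For $\rho>0$ let $F(w)=(L_0\rho^2/L)\,f(Lw/(L_0\rho))$. It is $L$-smooth, and its gradient is $\rho\nabla f$. Let $k$ be one more than the last nonzero index of $w$. Then $\partial_iF(w)=0$ for $i>k$, and $|\partial_kF(w)|\le\rho$ if $k\le T$.

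The oracle multiplies coordinate $k$, if it exists, by $Z/\pi$. Here $Z$ is a fresh Bernoulli variable with mean $\pi=(2\rho/\sigma)^q$. The $p$-th noise moment is at most $2\rho^p\pi^{1-p}\le\sigma^p$.

A sample reveals at most one new coordinate, and only when $Z=1$. After at most $T/(4\pi)$ samples, with probability at least $1/2$ no more than $T/2$ coordinates are revealed. Every available point then has $f\ge T/4$ and $\|\nabla f\|\ge1/2$.

For (a), take $\rho=3\epsilon$ and $T=\lfloor L\Delta/(L_0\rho^2)\rfloor$.

For (b), take $\rho=\sqrt5\mu(8\epsilon)^\theta$ and $T=\lfloor8L\epsilon/(L_0\rho^2)\rfloor$. Then $4\epsilon<TL_0\rho^2/L\le8\epsilon$, so $F(0)\le8\epsilon$ and every available point has $F>\epsilon$. On $\{F\le8\epsilon\}$, (5) gives $\|\nabla F\|^2\ge\rho^2F/(40\epsilon)\ge\mu^2F^{2\theta}$.

In both cases the hypotheses ensure $T\ge1$ and $\pi\le1$. □

For $\kappa\le2$, the leading terms of Corollary 1 match Theorem 3 in $L,\Delta,\mu,\sigma$ and $\epsilon$.

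### B. Predetermined schedules

We now consider plain SGD with arbitrary deterministic learning rates $\gamma_t>0$ and batch sizes $B_t$. They may depend on $L,\Delta,\sigma,p$ and $\epsilon$. Lower bounds for SGD with $p=2$ are due to [7]. The exponent below appears in [10] for polynomial learning-rate schedules under Hölder smoothness.

**Theorem 4.** *Let $\epsilon\le c\sqrt{L\Delta}$. For every such schedule there is a problem satisfying Assumptions 1–3 on which, with probability at least $1/2$, all iterates computed from at most*
$$c\,(L\Delta\sigma^2/\epsilon^4)^{q/2}$$
*samples have $\|\nabla F\|>\epsilon$.*

*Proof.* By rescaling, it suffices to treat $\epsilon\le1$ and a budget of $n\le(\sigma/(18\epsilon^2))^q$ samples. We build a function with absolutely bounded smoothness and initial gap, on which the gradient norm stays equal to $\epsilon$. The iterate descends a gentle slope, and rare large noise terms keep extending that slope.

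Put $\chi_0(z)=\chi(z+1)$ and $\chi_k(z)=\chi(2^{-k}z-1)$ for $k\ge1$. Let
$$\varphi_k(z)=\int_z^\infty(\chi_k-\chi_{k+1}),\qquad\text{so that }0\le\varphi_k\le4\cdot2^k.$$
Let $z_t=\epsilon^2(\gamma_1+\dots+\gamma_t)$, and choose $M$ with $z_t\le2^M$ for all steps within the budget. For $x\in\mathbb R$ and $y_k\in\mathbb R^n$, define
$$f(x,y_1,\dots,y_M)=\varphi_0(\epsilon x)+\sum_{k=1}^M\varphi_k(\epsilon x)\,\chi(2^{-k/2}\|y_k\|).$$
Then $f\ge0$ and $f(0)\le4$. The diagonal blocks of the Hessian are bounded, the $(x,y_k)$ block is $O(2^{-k/2})$, and the other blocks vanish. So $f$ is $O(1)$-smooth.

Suppose that $0\le\epsilon x\le2^M$, that each $y_k$ is zero or has norm at least $2^{k/2}$, and that $y_k\ne0$ whenever $2^k<\epsilon x$. The sum defining $\partial_xf$ then telescopes, and
$$\nabla f=(-\epsilon,0,\dots,0).\tag{6}$$

Give sample $i$ of step $t$ the weight $\omega_i=\gamma_t/B_t$. For each $k$ such that $z_t$ exceeds $2^k$ within the budget, let $I_k$ contain the samples up to and including the first such step. Then $\sum_{i\in I_k}\omega_i>2^k/\epsilon^2$.

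Put $\sigma_k=2^{-k/4}\sigma/6$. For $i\in I_k$, add independent symmetric noise to coordinate $i$ of the $y_k$ block of sample $i$. This noise has magnitude $2^{k/2}/\omega_i$ with probability
$$\pi_{ik}=\min\{1,(\sigma_k\omega_i2^{-k/2})^p\},$$
and is zero otherwise. By Minkowski's inequality, the noise of each sample has $p$-norm at most $\sum_k\sigma_k\le\sigma$.

A nonzero noise term moves its own coordinate by $\pm2^{k/2}$, so such terms cannot cancel. If some $\pi_{ik}=1$, block $k$ surely receives one. Otherwise Hölder's inequality gives
$$\sum_{i\in I_k}\pi_{ik}\ge n^{1-p}\big(\sigma_k2^{k/2}/\epsilon^2\big)^p\ge3\cdot2^{k/4}.$$
So every one of these blocks receives a nonzero term in time, except with probability $\sum_{k\ge1}\exp(-3\cdot2^{k/4})<1/2$. On that event, induction shows that $\epsilon x=z_t$ and (6) holds after every step $t$. □

## V. Doubling after every rejection

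The smallest change to AAVG would keep the rollback and the margin of Alg. 1, omit the credit, and double $B$ after every rejection. We call this the *impatient rule*. CAVG attains $O(\epsilon^{-4})$ with two noise moments. The impatient rule needs four.

In this section $\eta=0$, and the samples of a mini-batch are conditionally independent. The parameters $\gamma,K,m,P$ and the initial $B$ are fixed, with $L\gamma K\le1/2$. Constants may depend on everything except $\epsilon$, which is small.

**Theorem 5.** *Let $e(p)=\max\{2,(p+2)/(p-1)\}$.*

*(a) If Assumption 3 holds with $p>2$, then with probability at least $1/2$ the impatient rule reaches $\|\nabla F\|\le\epsilon$ within $O(\epsilon^{-2-e(p)}\log(1/\epsilon))$ samples.*

*(b) Let $2<\alpha<4$. Run the rule on $F_\epsilon$ from $0$, with independent symmetric noise satisfying $\Pr(|\xi|>x)=x^{-\alpha}$ for $x\ge1$. With probability at least $1/2$, it needs $\Omega(\epsilon^{-2-e(\alpha)})$ samples.*

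The noise in (b) has all moments of order below $\alpha$. Letting $\alpha\downarrow p$ shows that the exponent in (a) is exact for $2<p<4$, where it exceeds $4$.

*Proof.* (a) Call a window *quiet* if $Y\le\epsilon/(17\Lambda^2)$. Before the target is reached, a quiet window is accepted by (3). It has $R\ge h\epsilon/(2\Lambda)$, so it lowers $F$ by at least $h\epsilon^2/(256\Lambda^2)$. There are thus at most $T=O(\epsilon^{-2})$ quiet windows.

By (2), $Y$ is at most six times the largest norm among the window's $PKm$ mini-batch noise means. The Fuk–Nagaev inequality in Hilbert space [8] states that such a mean has norm above $x$ with probability at most
$$C\big[\exp(-cBx^2/\sigma^2)+B^{1-p}(\sigma/x)^p\big].$$
So for $B\ge B^\dagger=C'\epsilon^{-e(p)}\log(1/\epsilon)$, a window fails to be quiet with probability at most $1/(4T+4)$. With probability at least $3/4$, the run ends no later than the first stage with $B\ge B^\dagger$.

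Lemma 4 applies to the impatient rule, since every window of a stage except the last is accepted. Use it with moment order $2$ and $g\equiv\epsilon$. The stages through that first one then cost $O(B^\dagger\epsilon^{-2})$ samples in expectation, and Markov's inequality completes the proof.

(b) Run the rule on the linear function $2\epsilon x$. A window is rejected whenever its noise sum $S$ is below $-2\epsilon s$. Lévy's inequality for symmetric variables gives $\Pr(\max_i|\xi_i|>x)\le2\Pr(|S|>x)$. Hence the rejection probability is at least $\frac18\min\{1,s(2\epsilon s)^{-\alpha}\}$, and a stage has $O(1+s^{\alpha-1}\epsilon^\alpha)$ windows in expectation.

In one window, the largest distance of an iterate from the checkpoint has conditional mean $O(\epsilon+s^{-1/2})$. Put $s^\dagger=c_1\epsilon^{-e(\alpha)}$, which exceeds $\epsilon^{-2}$ for small $\epsilon$. Over all stages of size below $s^\dagger$, these distances have expected sum $O(1+c_1^{\alpha-1}/\epsilon)$, because the sizes are geometric. The next $\lfloor c_1\epsilon^{-2}\rfloor$ windows add $O(c_1/\epsilon)$.

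For small $c_1$, the total is below $1/(4\epsilon)$ with probability at least $1/2$. All these iterates then lie where $F_\epsilon'=2\epsilon$, and $\Omega(\epsilon^{-2}s^\dagger)$ samples have been drawn. □

## VI. Discussion on speedups

Take $P\ge2$, $m=P$ and $h=1/L$, and always double the batch size. Then $\kappa\le2$ and $s_0=s_1$. For small $\epsilon$, Corollary 1(a) shows that each learner processes
$$O\Big(\frac1P\cdot\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^q\Big)$$
samples in expectation, which is a linear speedup. For $p=2$, Theorem 2 bounds the expected number of loss evaluations by $O(\epsilon^{-2})$ and of averaging rounds by $O(P\epsilon^{-2})$.

If $L$ is unknown, it suffices to make the second choice in line 11 infinitely often, however sparsely. The sample exponents and the asymptotic linear speedup then hold for all initial parameters, at the cost of additional rounds.

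Cong et al. measured a superlinear speedup over single-GPU SGD and noted that a better schedule might narrow it. In the worst case, the effect of tuning depends on the noise. For $p=2$, tuned SGD matches the total work of CAVG up to a constant. For $p<2$, Theorem 4 and Corollary 1 show that the worst-case speedup over every predetermined SGD schedule is at least of order
$$P\,(L\Delta/\epsilon^2)^{(2-p)/(2p-2)}.$$
Here time is counted in gradient samples per learner, and loss evaluations are counted separately. The factor beyond $P$ comes from the feedback and is also available to a single learner running CAVG.

## VII. Conclusion and future work

Standard plateau rules can stall or take exponentially many samples on elementary convex problems. With a fixed window duration, rollback, a distance-based margin and a credit, one rule attains the optimal exponent for every $1<p\le2$ and $1/2\le\theta\le1$. Under heavy-tailed noise it improves polynomially on every predetermined SGD schedule.

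Our results assume that the monitored loss is smooth, is evaluated exactly, and has gradients within $\eta$ of the mean training gradient. They do not cover validation accuracy, or Adam as the local optimizer. Theorem 3 is limited to zero-respecting methods, and a logarithmic gap remains at $\theta=1/2$. A natural next step is to replace the exact loss comparison with a mini-batch estimate.
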